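# On the Convergence of the Gibbs Sampler in the Supremum Norm

Claude

*Autonomous unpublished manuscript*

### SUMMARY

We determine how smooth a target density must be to guarantee that the densities produced by the fixed order Gibbs sampler converge in the supremum norm. Consider compactly supported densities of Hölder class $C^\alpha$ on $\mathbf R^p$, $p\ge2$, whose states all communicate. Convergence holds for all such targets from every starting point if and only if $(1+1/\alpha)^p\le 2+1/\alpha$. In two dimensions the critical exponent is therefore the golden ratio. For pointwise convergence from every starting point the condition is $(1+1/\alpha)^{p-1}\le2$, and for supremum norm convergence from almost every starting point it is $\alpha\ge p-1$. The kernel is not assumed to be bounded. Below each threshold the corresponding conclusion fails even for a uniformly ergodic sampler whose target is positive on an open cube. For infinitely differentiable targets in this class, the geometric rates in total variation and in the supremum norm coincide.

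*Keywords:* GEOMETRIC RATE OF CONVERGENCE; GIBBS SAMPLER; HÖLDER CONTINUITY; LOCAL LIMIT THEOREM; SUPREMUM NORM

## 1. INTRODUCTION

Let $f_n$ be the density of the Gibbs sampler after $n$ iterations from a fixed point, and let $\pi$ be its target. Roberts and Polson (1994) proved that $f_n\to\pi$ in the supremum norm for a continuous, compactly supported target, under conditions which include boundedness and equicontinuity of the transition kernel. In their remark 1 they observed that the kernel can blow up at the boundary of the support, and that general conditions excluding this are hard to find. Indeed, if the support is a ball then the kernel is unbounded whatever the target. From a point near the pole of the last co-ordinate, one iteration reaches only a set of small volume.

We ask whether smoothness of $\pi$ can replace the conditions on the kernel and, if so, how much is needed. There are three thresholds:

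$$\alpha_1=p-1,\qquad \alpha_2=\frac1{2^{1/(p-1)}-1},\qquad \alpha_3=\frac1{r_p-1}, \tag{1.1}$$

where $r_p>1$ solves $r^p=r+1$. Each conclusion in the following table holds for *all* compactly supported targets in $C^\alpha(\mathbf R^p)$ with communicating states exactly when $\alpha$ is at least the stated threshold.

| Conclusion | Starting points | Threshold | $p=2$ | $p=3$ | $p=10$ |
|---|---|---|---|---|---|
| $\Vert f_n-\pi\Vert_\infty\to0$ | almost all | $\alpha_1$ | 1 | 2 | 9 |
| $f_n\to\pi$ pointwise | all | $\alpha_2$ | 1 | 2.414 | 12.49 |
| $\Vert f_n-\pi\Vert_\infty\to0$ | all | $\alpha_3$ | 1.618 | 3.080 | 13.20 |

The threshold $\alpha_1$ also answers the question of blow-up in the second argument of the kernel: it is exactly the smoothness which guarantees that $f_1$ is bounded. Similarly, $\alpha_2$ is exactly the smoothness which guarantees a finite $\chi^2$-distance after one iteration. Section 2 proves sufficiency, obtains rates and treats smooth, rapidly decreasing targets on unbounded spaces. Section 3 proves necessity.

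Convergence in total variation is known under very weak conditions (Roberts and Smith, 1994; Tierney, 1994; see also Forré, 2026). Roberts and Rosenthal (1998) related its rate, for uniform targets, to the smoothness of the boundary. The classical analytic treatments impose conditions on the kernel. Tanner and Wong (1987) assumed boundedness and equicontinuity, whereas Schervish and Carlin (1992) and Liu *et al.* (1995) used Hilbert–Schmidt conditions and initial densities at finite $\chi^2$-distance. Diaconis *et al.* (2008) diagonalized the kernel in conjugate models. Recent quantitative bounds use convexity or isoperimetry (Narayanan *et al.*, 2022; Ascolani *et al.*, 2024; Goyal *et al.*, 2025). For the supremum norm, the closest results that we know are theorem 1 and corollary 2 of Roberts and Polson (1994), and we know of no earlier smoothness threshold for this problem.

The sampler is defined as follows. Let $p\ge2$, let $\pi$ be a continuous density on $\mathbf R^p$, and put

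$$R=\{x:\pi(x)>0\},\qquad m_k(x)=\int\pi(x)\,dx_k .$$

One iteration redraws co-ordinates $1,\dots,p$ in turn from their full conditional distributions. A move from $\theta$ to $\phi$ passes through the *intermediate points* $z^k=(\phi_1,\dots,\phi_k,\theta_{k+1},\dots,\theta_p)$, and its density is

$$K(\theta,\phi)=\prod_{k=1}^p\frac{\pi(z^k)}{m_k(z^k)}, \tag{1.2}$$

with $0/0=0$. For a starting point $\theta\in R$, set

$$f_1=K(\theta,\cdot),\qquad f_{n+1}(\phi)=\int_R f_n(\xi)K(\xi,\phi)\,d\xi .$$

These formulae define $f_n$ at every point, with values in $[0,\infty]$, and $f_n=0$ outside $R$. The kernel is lower semicontinuous on $R\times R$, and hence so is $f_n$, by Fatou's lemma. In particular the supremum of $f_n$ equals its essential supremum. We say that *all states communicate* if any two points of $R$ are joined by a finite sequence in $R$ whose consecutive terms differ in one co-ordinate. This holds, for example, if $R$ is connected.

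## 2. SMOOTH CASE

Let $N$ be the largest integer strictly below $\alpha>0$. A function belongs to $C^\alpha(\mathbf R^p)$ if its derivatives up to order $N$ are bounded and those of order $N$ are Hölder continuous with exponent $\alpha-N$. These classes decrease as $\alpha$ increases. Smoothness is required on the whole space, including the boundary of $R$.

Unless otherwise stated, we assume in this section that $\pi\in C^\alpha(\mathbf R^p)$, that $R$ is bounded and that all states communicate. By translating and rescaling we may take $R\subseteq(0,1)^p$. Put

$$r=1+1/\alpha,\qquad \lambda=r^{p-1},\qquad q=\lambda/(\lambda-1).$$

Then

$$\alpha\ge\alpha_2\iff \lambda\le2\le q,\qquad\qquad \alpha\ge\alpha_3\iff r^p\le r+1\iff r^p\le q. \tag{2.1}$$

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Lebesgue and supremum norms, $\|\cdot\|_{t,\pi}$ for the norm of $L^t(\pi)$, and $Kg(\theta)=\int K(\theta,\phi)g(\phi)\,d\phi$.

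Let $\tilde K$ be the kernel which updates in the order $p,\dots,1$. Since $m_k(z^k)=m_k(z^{k-1})$, we have $\pi(\theta)K(\theta,\phi)=\pi(\phi)\tilde K(\phi,\theta)$. Thus $K$ and $\tilde K$ are adjoint, and both are contractions on every $L^t(\pi)$. The relative densities $h_n=f_n/\pi$ satisfy

$$h_{n+1}(\phi)=\tilde Kh_n(\phi)\qquad\text{for every }\phi\in R. \tag{2.2}$$

Smoothness enters only through the following case of the classical interpolation inequalities (Nirenberg, 1959). We include the usual proof by higher order kernels (compare Tsybakov (2009), chapter 1).

*Lemma 1.* There is a constant $A\ge1$ such that $\pi(x)^r\le A\,m_k(x)$ for all $x$ and $k$.

*Proof.* Choose a bounded function $J$ on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\dots,N$. Let $e_k$ be the $k$th unit vector. By Taylor's theorem, for every $\delta>0$,

$$\pi(x)\le\left|\int J(t)\,\pi(x+\delta te_k)\,dt\right|+C\delta^\alpha\le\|J\|_\infty\frac{m_k(x)}\delta+C\delta^\alpha .$$

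If $m_k(x)>0$, take $\delta=m_k(x)^{1/(1+\alpha)}$. If $m_k(x)=0$, then $\pi(x)=0$ by continuity. $\square$

The next lemma is the main estimate. It controls the value of $Kg$ at an individual point by an integral norm of $g$, with the exponent multiplied by $r$ for each co-ordinate.

*Lemma 2.* For every $\theta\in R$ and measurable $g\ge0$,

$$m_1(\theta)\,Kg(\theta)\le A^p\|g\|_{\lambda,\pi},\qquad \pi(\theta)\,Kg(\theta)\le A^p\|g\|_{r^p,\pi}. \tag{2.3}$$

The same inequalities hold for $\tilde K$, with $m_p$ in place of $m_1$.

*Proof.* Let $E_ku=m_k^{-1}\int u\pi\,dx_k$, taken to be 0 where $m_k=0$. Put $g_p=g$ and $g_{k-1}=E_kg_k$, so that $g_0(\theta)=Kg(\theta)$. For $u\ge0$ define

$$I_k(u)=\int_{(0,1)^k}(u\pi)(\phi_1,\dots,\phi_k,\theta_{k+1},\dots,\theta_p)\,d\phi_1\cdots d\phi_k,$$

with $I_0(u)=u(\theta)\pi(\theta)$. Apply Jensen's inequality on the unit cube, then Jensen's inequality for $E_k$ together with lemma 1. This gives

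$$\begin{aligned}
\{I_{k-1}(E_ku)\}^r&\le\int (E_ku)^r\,\pi^r\,d\phi_1\cdots d\phi_{k-1}\\
&\le A\int E_k(u^r)\,m_k\,d\phi_1\cdots d\phi_{k-1}=A\,I_k(u^r),
\end{aligned}$$

where the integrands are evaluated at $z^{k-1}$. For $t\ge1$ we have $g_{k-1}^t\le E_k(g_k^t)$. Taking $u=g_k^t$ therefore yields

$$\{I_{k-1}(g_{k-1}^t)\}^{1/t}\le A\,\{I_k(g_k^{tr})\}^{1/(tr)}.$$

Iterate this inequality up to $k=p$, noting that $I_p(g^t)^{1/t}=\|g\|_{t,\pi}$. Starting from $I_1(g_1)=m_1(\theta)Kg(\theta)$ gives the first assertion, and starting from $I_0(g_0)=\pi(\theta)Kg(\theta)$ gives the second. For $\tilde K$, reverse the order of the co-ordinates. $\square$

Since $Kg(\theta)=\int gh_1\pi$, duality and the first inequality in (2.3) bound $h_1$ in $L^q(\pi)$. By (2.2) the bound persists:

$$\|h_n\|_{q,\pi}\le\|h_1\|_{q,\pi}\le A^p/m_1(\theta),\qquad n\ge1. \tag{2.4}$$

Applying (2.3) for $\tilde K$ to $g=|h_n-1|$ gives

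$$|h_{n+1}(\phi)-1|\le\frac{A^p}{m_p(\phi)}\,\|h_n-1\|_{\lambda,\pi},\qquad\phi\in R, \tag{2.5}$$

$$\|f_{n+1}-\pi\|_\infty\le A^p\,\|h_n-1\|_{r^p,\pi}. \tag{2.6}$$

The thresholds $\alpha_2$ and $\alpha_3$ are the values at which the exponent $q$ supplied by (2.4) meets the exponents required by (2.5) and (2.6).

We shall use two standard facts about a $\pi$-irreducible aperiodic chain with invariant distribution $\pi$.

(i) If every transition distribution is absolutely continuous with respect to $\pi$, the chain converges in total variation from every initial distribution (Tierney (1994), theorem 1 and corollary 1).

(ii) If $V\ge1$ and $\int V\pi<\infty$, then $\int|f_n-\pi|V\to0$ for $\pi$-almost every starting point (Meyn and Tweedie (1993), theorem 14.0.1).

*Lemma 3.* The sampler on $R$ is $\pi$-irreducible and aperiodic, and $\|h_n-1\|_{q,\pi}\to0$ for every $\theta\in R$.

*Proof.* The first assertion follows as in lemmas 3 and 4 of Roberts and Polson (1994). If $x,y\in R$ differ in at most one co-ordinate, every intermediate point equals $x$ or $y$, so $K(x,y)>0$. By lower semicontinuity, $f_n(x)>0$ then implies $f_{n+1}(y)>0$. The sets $\{f_n>0\}$ therefore increase, and by communication their union is $R$. This gives irreducibility and aperiodicity.

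By fact (i), $\tilde K^nu\to\int u\pi$ in $L^1(\pi)$ for every bounded $u$. These functions are uniformly bounded, so they converge in $L^q(\pi)$ also. Bounded functions are dense in $L^q(\pi)$ and $\tilde K$ is a contraction, so the same is true for every $u\in L^q(\pi)$. By (2.4) we may take $u=h_1$. $\square$

*Theorem 1.* Suppose that $\pi\in C^\alpha(\mathbf R^p)$, that $R\subseteq(0,1)^p$ and that all states communicate.

(a) If $\alpha\ge\alpha_1$, there is a constant $C$ such that $K(\theta,\phi)\le C/m_1(\theta)$ for all $\theta,\phi\in R$. Moreover $\|f_n-\pi\|_\infty\to0$ for almost every $\theta\in R$.

(b) If $\alpha\ge\alpha_2$, then for every $\theta\in R$ we have $\int_R f_1^2/\pi\le A^{2p}/m_1(\theta)^2$, and $f_n/\pi\to1$ uniformly on compact subsets of $R$.

(c) If $\alpha\ge\alpha_3$, then $\|f_n-\pi\|_\infty\to0$ for every $\theta\in R$.

*Proof.*

(a) We may take $\alpha=p-1$, so that $r=p/(p-1)$. Write $\pi_k=\pi(z^k)$. Lemma 1 applies at both $z^{k-1}$ and $z^k$, so for $2\le k\le p$

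$$A\,m_k(z^k)\ge\max(\pi_{k-1},\pi_k)^{p/(p-1)}\ge\pi_{k-1}^{(p-k+1)/(p-1)}\,\pi_k^{(k-1)/(p-1)}.$$

The product of the right-hand sides is $\pi_1\cdots\pi_p$. Hence (1.2) gives $K(\theta,\phi)\le A^{p-1}/m_1(\theta)$. Since $\pi(\phi)=\int_R\pi(\xi)K(\xi,\phi)\,d\xi$ for every $\phi$, it follows that

$$\|f_{n+1}-\pi\|_\infty\le A^{p-1}\int_R\frac{|f_n-\pi|}{m_1}.$$

Integrating first over $x_1$ shows that $\int_R\pi/m_1\le1$. Now apply fact (ii) with $V=1+1/m_1$.

(b) Here $\lambda\le2\le q$, so the integral bound follows from (2.4). The function $m_p$ is continuous and positive on $R$, so convergence follows from (2.5) and lemma 3.

(c) Here $r^p\le q$, so the result follows from (2.6) and lemma 3. $\square$

The same estimates transfer rates of convergence from $L^1$ to the supremum norm.

*Theorem 2.* Make the assumptions of theorem 1, with $\alpha\ge\alpha_3$. The constants $C$ below do not depend on $n$ or $\theta$.

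(a) If $\alpha>\alpha_3$, then $\kappa=1+1/r-r^{p-1}$ lies in $(0,1)$, and for all $n\ge1$ and $\theta\in R$

$$\|f_{n+1}-\pi\|_\infty\le C\,m_1(\theta)^{\kappa-1}\,\|f_n-\pi\|_1^\kappa .$$

(b) Suppose that the sampler is uniformly ergodic, i.e. that $\|f_n-\pi\|_1\le M\rho^n$ for all $n$ and $\theta\in R$, where $0<\rho<1$. Then $\|f_n-\pi\|_\infty\le C\,m_1(\theta)^{-1}\rho^{n/q}$ for all $n\ge2$ and $\theta\in R$.

*Proof.*

(a) We have $r^{-p}=\kappa+(1-\kappa)/q$, so Hölder's inequality gives

$$\|h_n-1\|_{r^p,\pi}\le\|f_n-\pi\|_1^\kappa\,\|h_n-1\|_{q,\pi}^{1-\kappa}.$$

By (2.4), $\|h_n-1\|_{q,\pi}\le2A^p/m_1(\theta)$. Now use (2.6).

(b) Let $\Pi g=\int g\pi$. The operator $K^n-\Pi$ has norm at most $M\rho^n$ on $L^\infty(\pi)$. Hence $\tilde K^n-\Pi$ has norm at most $M\rho^n$ on $L^1(\pi)$, and it has norm at most 2 on $L^\infty(\pi)$. By the Riesz–Thorin theorem its norm on $L^q(\pi)$ is at most $C\rho^{n/q}$. Apply this to $h_1$, and use (2.4) and (2.6). $\square$

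Thus, for $\alpha\ge\alpha_3$, any minorization condition which gives uniform ergodicity also gives geometric convergence in the supremum norm, with a constant depending on the starting point. When the target is infinitely differentiable, nothing is lost in the rate.

*Corollary 1.* Suppose that $\pi\in C^\infty(\mathbf R^p)$ has compact support and that all states communicate. Then for every $\theta\in R$

$$\limsup_{n\to\infty}\|f_n-\pi\|_\infty^{1/n}=\limsup_{n\to\infty}\|f_n-\pi\|_1^{1/n}.$$

*Proof.* On the unit cube $\|\cdot\|_1\le\|\cdot\|_\infty$. For the other direction, let $\alpha\to\infty$ in theorem 2(a), so that $\kappa\to1$. $\square$

Rapid decay can take the place of compact support.

*Corollary 2.* Suppose that $\pi$ is a Schwartz function, i.e. it is infinitely differentiable and it and all its derivatives decay faster than any power of $|x|$. Suppose that all states communicate. Then for every $\theta\in R$ we have $\int_R f_1^2/\pi<\infty$, $\|f_n-\pi\|_\infty\to0$ and

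$$\limsup_{n\to\infty}\|f_n-\pi\|_\infty^{1/n}\le\limsup_{n\to\infty}\|f_n-\pi\|_1^{1/n}.$$

*Proof.* Substitute $x_i=\tau(y_i)$, where $\tau(y)=(1-y)^{-1}-y^{-1}$ maps $(0,1)$ onto $\mathbf R$. Every derivative of $\tau$ is bounded by a polynomial in $|\tau|$. Hence the transformed density, extended by zero outside $(0,1)^p$, belongs to $C^\infty(\mathbf R^p)$.

The substitution preserves communication and carries the Gibbs sampler for $\pi$ to the Gibbs sampler for the transformed density. It multiplies both $f_n$ and $\pi$ by $\prod_i\tau'(y_i)\ge1$, and it leaves $L^1$- and $\chi^2$-distances unchanged. Apply theorem 1 and corollary 1. $\square$

*Remark 1.* Inequality (2.4) connects point starts with spectral estimates. If $r^p\le2$, then (2.4) and (2.6) give

$$\|f_{n+1}-\pi\|_\infty\le A^{2p}\,m_1(\theta)^{-1}\,\|K^{n-1}-\Pi\|_{L^2(\pi)\to L^2(\pi)}$$

for every $\theta\in R$ and $n\ge1$.

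### 2.1. Example

Consider a hierarchical model in non-centred form. The observations $y_1,\dots,y_k$ are conditionally independent, and each is normal with known variance, binomial or Poisson. The natural parameter of $y_i$ is $\mu+\sigma\zeta_i$, where $\mu,\sigma,\zeta_1,\dots,\zeta_k$ have independent normal priors on $\mathbf R$.

In each of the three families the likelihood and all its derivatives are bounded functions of the natural parameter. The derivatives of the full likelihood with respect to $(\mu,\sigma,\zeta)$ therefore grow at most polynomially, and the posterior is a positive Schwartz function. By corollary 2, the Gibbs sampler converges in the supremum norm from every starting point. Whenever its total variation convergence is geometric, its supremum norm convergence is geometric at a rate which is no worse.

The argument needs neither log-concavity nor the form of the conditional distributions. It applies equally when the natural parameters are any polynomials in the unknowns, as in bilinear factor models.

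## 3. ROUGH CASE

We now show that none of the thresholds can be lowered. The examples have a convex support and converge in total variation as quickly as we please, so the failure is due neither to the shape of $R$ nor to slow mixing.

*Theorem 3.* Let $p\ge2$, $\alpha>0$ and $0<\epsilon<1$. In each of the following cases there is a density $\pi\in C^\alpha(\mathbf R^p)$, with $R=(0,1)^p$ and infinitely differentiable in $R$, which satisfies

$$\|f_n-\pi\|_1\le2\epsilon^n\qquad\text{for all }n\ge1\text{ and all }\theta\in R \tag{3.1}$$

and has the stated property.

(a) If $\alpha<\alpha_1$: $\|f_n\|_\infty=\infty$ for all $n\ge1$ and all $\theta\in R$.

(b) If $\alpha<\alpha_2$: from $\theta=(\frac12,\dots,\frac12)$, we have $f_n(\theta)=\infty$ for all $n\ge2$ and $\int_R f_n^2/\pi=\infty$ for all $n\ge1$.

(c) If $\alpha<\alpha_3$: from $\theta=(\frac12,\dots,\frac12)$, we have $\|f_n\|_\infty=\infty$ for all $n\ge2$.

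Each example contains a sequence of traps. The first iteration enters a trap with a probability far larger than its stationary mass. The chain may remain there for any given number of iterations, and the excess mass then appears as a high peak of $f_n$. We first build a common background which ensures (3.1).

Fix a smooth $\psi:\mathbf R\to[0,1]$ which equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Write $\psi_{c,w}(t)=\psi\{(t-c)/w\}$. For $j\ge1$ put

$$u_j=8^{-j},\qquad \ell_j=u_j/10,\qquad U_j=[u_j-\ell_j,\,u_j+\ell_j].$$

Let $1>T_1\ge T_2\ge\dots>0$ be numbers to be chosen later, and define

$$a(t)=1-\sum_j(1-T_j^{1/2})\,\psi_{u_j,2\ell_j}(t),\qquad H(x)=a(x_2)\,a(x_p).$$

When $p=2$ this means $H(x)=a(x_2)^2$. We have $a=T_j^{1/2}$ on $U_j$ and $T_j^{1/2}\le a\le1$ on $[0.8u_j,1]$. Also $a=1$ outside the intervals $[0.8u_j,1.2u_j]$, and $a^{(m)}(t)=O(t^{-m})$ as $t\downarrow0$.

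Choose a smooth function $e$ on $\mathbf R$ such that $0<e\le1$ on $(0,1]$, $e=1$ on $[0.4,1]$ and $e\le T_j$ on $(0,3u_j]$ for every $j$. A sum of smooth steps with sufficiently small heights will do. Put $F(x)=\prod_ie(x_i)$. Since $e\le a^2$ on $(0,1)$, we have $F\le H$ on the open cube.

Finally let $\chi=\psi_{0.8,\,0.1}$, and let $b(t)=\exp[-1/\{t(1-t)\}]$ on $(0,1)$, with $b=0$ elsewhere. For $0<\eta\le1$ the target is

$$\pi(x)\propto\omega(x)\prod_{i=1}^pb(x_i),\qquad \omega(x)=\chi(x_1)H(x)+\eta\Big\{F(x)+\sum_j\Gamma_j(x)\Big\}. \tag{3.2}$$

The traps $\Gamma_j\ge0$ will be smooth functions with the following properties.

(G1) Each $\Gamma_j$ vanishes for $x_1\ge0.7$, and only finitely many are non-zero on any compact subset of $(0,1)^p$.

(G2) $\|\Gamma_j\|_{C^\alpha}\le2^{-j}$.

(G3) $\sum_j\int_0^1\Gamma_j\,dx_1\le C_0H(x)$ on $(0,1)^p$, where $C_0$ depends only on $p$.

*Lemma 4.* Under (G1)–(G3), the density (3.2) belongs to $C^\alpha(\mathbf R^p)$ and is positive and infinitely differentiable on $(0,1)^p$. It satisfies (3.1) for sufficiently small $\eta$. If one of the properties (a)–(c) of theorem 3 holds for $\eta=1$, it holds for every $\eta\in(0,1]$.

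*Proof.* The function $b$ vanishes to infinite order at 0 and 1, so $ba$ and $ba^2$ are smooth on $\mathbf R$. The regularity assertions now follow from (G1) and (G2). Positivity follows from $F>0$.

Put $\gamma=\int b\chi$. By (G3),

$$\int b(x_1)\,\omega\,dx_1\le\{\gamma+(1+C_0)\eta\}H,$$

and $H$ does not depend on $x_1$. The first factor of $K(\theta,\phi)$ is therefore at least $b(\phi_1)\chi(\phi_1)/\{\gamma+(1+C_0)\eta\}$.

Where $\chi(x_1)>0$, condition (G1) gives $\chi(x_1)H\le\omega\le\{\chi(x_1)+\eta\}H$. Moreover $H\prod_{i\ge2}b(x_i)$ is proportional to a product of one-dimensional densities $\nu_2,\dots,\nu_p$. Hence, for every $\theta\in R$,

$$K(\theta,\phi)\ge K^*(\phi)=\frac{b(\phi_1)\chi(\phi_1)}{\gamma+(1+C_0)\eta}\left\{\frac{\chi(\phi_1)}{\chi(\phi_1)+\eta}\right\}^{p-1}\prod_{k=2}^p\nu_k(\phi_k).$$

As $\eta\to0$, $\int K^*\to1$. Doeblin's bound $\|f_n-\pi\|_1\le2(1-\int K^*)^n$ (see lemma 2 of Roberts and Polson (1994)) gives (3.1).

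Lastly, display the dependence on $\eta$ by a subscript. Then $\eta\omega_1\le\omega_\eta\le\omega_1$. Thus $K_\eta\ge\eta^pK_1$, and $\pi_\eta$ is at most a constant multiple of $\pi_1$. This proves the final assertion. $\square$

From now on $\eta=1$. Put $M_k(x)=\int_0^1\omega\,dx_k$. Since $b\le1$, (1.2) and (G3) give

$$K(\theta,\phi)\ge\prod_{k=1}^p\frac{b(\phi_k)\,\omega(z^k)}{M_k(z^k)},\qquad M_1\le(2+C_0)H. \tag{3.3}$$

In particular $M_1\le2+C_0$ everywhere, and $M_1\le(2+C_0)T_j$ on $U_j^p$.

In describing $\Gamma_j$ we drop the subscript from $u_j$, $\ell_j$ and $T_j$. We shall fix an auxiliary exponent $\beta>\alpha$. The letter $c$ denotes positive constants which may depend on $p$, $\alpha$, $\beta$, $j$ and $n$, but not on the sequence $(T_i)$ or on the starting point.

*Proof of theorem 3(a).* Choose $\beta\in(\alpha,p-1)$ and put $w=T^{1/(\beta+1)}$, taking $T$ small enough that $w<\ell/4$. Let $\zeta_j$ be a smooth function with values in $[0,1]$, equal to 0 below $0.8u$ and to 1 above $0.9u$. The trap is a family of thin parallel sheets:

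$$\Gamma_j(x)=\ell^2w^\beta\,\psi_{u,\ell}(x_1)\prod_{i=2}^p\zeta_j(x_i)\sum_{m\in\mathbf Z}\psi\left(\frac{x_1+\dots+x_p-m\ell/2}{w}\right).$$

Condition (G1) is clear. The $C^\alpha$-norm is $O(w^{\beta-\alpha})$ for fixed $j$, so (G2) holds for small $T$. An axis-parallel segment of unit length meets at most $2/\ell+2$ sheets, so

$$\int_0^1\Gamma_j\,dx_k\le5\ell T\qquad\text{for every }k.$$

Where $\Gamma_j>0$ we have $H\ge T$. Since $\sum_j\ell_j<\infty$, (G3) follows.

Let $\theta\in R$, and let $j$ be large enough that $\theta_i\ge u_j$ for all $i$. Choose $\xi_1^*,\dots,\xi_p^*$ successively in $[u-\ell/4,u+\ell/4]$ so that every sum

$$\xi_1^*+\dots+\xi_k^*+\theta_{k+1}+\dots+\theta_p,\qquad1\le k\le p,$$

is a multiple of $\ell/2$. Let $Q$ be the cube with centre $\xi^*$ and side $w/p$.

Consider a move from $\theta$ to $\xi\in Q$, or from $\xi$ to $\xi'\in Q$. At each intermediate point $z^k$, $k\ge1$, the sum of the co-ordinates is within $w/2$ of a multiple of $\ell/2$, and all the cut-off factors equal 1. Hence $\omega(z^k)\ge\ell^2w^\beta$.

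For $k\ge2$, the line in direction $k$ through $z^k$ has $x_1\in U_j$. On this line $\chi(x_1)=0$, $F\le T$ and the other traps vanish. Hence $M_k(z^k)\le2T=2w^{\beta+1}$. By (3.3),

$$K(\theta,\xi)\ge cw^{\beta-(p-1)},\qquad K(\xi,\xi')\ge cw^{-p}.$$

The volume of $Q$ is $(w/p)^p$, so by induction $f_n\ge cw^{\beta-(p-1)}$ on $Q$ for every $n\ge1$.

The exponent is negative. We can therefore choose $T_1,T_2,\dots$ successively so small that the $j$th lower bound exceeds $j$ for all $n\le j$. Letting $j\to\infty$ gives $\|f_n\|_\infty=\infty$ for every $n$ and $\theta$. Lemma 4 completes the proof. $\square$

For the other two parts the trap is a cube. It is entered and left along narrow ridges, on which lemma 1 is close to equality at each successive update.

*Proof of theorem 3(b) and (c).* Put

$$s=p-1,\quad v=\tfrac12\quad\text{in case (b)},\qquad\qquad s=p,\quad v=2u\quad\text{in case (c)}.$$

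Choose $\beta>\alpha$ below the relevant threshold, and in this proof write $r=1+1/\beta$. By (2.1),

$$\delta=1-r^{1-p}-r^{-s}>0.$$

At either threshold $r^{p-2}<2$. By taking $\beta$ close to the threshold we may therefore assume that $r^{p-2}\le2$.

For $0\le m\le p$ put $t_m=T^{r^{-m}}$ and $w_m=t_m^{1/\beta}$, taking $T$ small enough that $w_p\le\ell$. Then

$$T=t_0<t_1<\dots<t_p,\qquad t_mw_m=t_{m-1}\ \ (m\ge1),\qquad t_m\le T^{1/2}\ \ (m\le p-2). \tag{3.4}$$

Define $\Gamma_j=\sum_{k=1}^pP_k+\sum_{k=1}^sS_k$, where

$$P_k(x)=t_{p-k}\prod_{i\le k}\psi_{u,\ell}(x_i)\prod_{i>k}\psi_{1/2,\,w_{p-k}}(x_i),$$

$$S_k(x)=t_k\prod_{i\le k}\psi_{v,w_k}(x_i)\prod_{i>k}\psi_{u,\ell}(x_i).$$

The cube is $P_p$. The terms $P_1,\dots,P_{p-1}$ lead into it and $S_1,\dots,S_s$ lead out.

*Conditions (G1)–(G3).* Every term vanishes unless $x_1<0.7$ and some co-ordinate is below $3u$, which gives (G1). For fixed $j$, a term of height $t_m$ has $C^\alpha$-norm $O(w_m^{\beta-\alpha})$. This gives (G2) for small $T$.

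On the supports of $P_1$, of $P_k$ with $1<k<p$, and of $P_p$, the function $H$ equals 1, $T^{1/2}$ and $T$ respectively. So (3.4) gives $\int P_k\,dx_1\le2\ell H$ for every $k$, and these bounds are summable over $j$.

On the supports of $S_1$, of $S_k$ with $1<k<p$, and of $S_p$ if it is present, $H$ equals $T$, $T^{1/2}$ and 1 respectively. Since $\int S_k\,dx_1\le2t_{k-1}$, (3.4) gives $\int S_k\,dx_1\le2H$. On the support of any $S_k$, the co-ordinate $x_p$ lies in $U_j$ or in $[1.9u_j,2.1u_j]$, and this determines $j$. Thus a line in direction 1 meets these terms for at most one $j$, and (G3) follows.

Now let $\theta=(\frac12,\dots,\frac12)$, $\phi=(v,\dots,v)$ and $Q=[u-\ell/2,u+\ell/2]^p$, and take $\xi,\xi'\in Q$.

*From $\theta$ to $\xi$.* Here $\omega(z^k)\ge P_k(z^k)=t_{p-k}$. For $k\ge2$, the line in direction $k$ through $z^k$ has its first $k-1$ co-ordinates in $U_j$ and its last $p-k$ equal to $\frac12$. On this line $\chi(x_1)=0$ and $F\le T$. Of all the terms of all the traps, only $P_{k-1}$ and $P_k$ of $\Gamma_j$ can be non-zero. Therefore

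$$M_k(z^k)\le T+2t_{p-k+1}w_{p-k+1}+t_{p-k}\le4t_{p-k}.$$

As $M_1$ is bounded, (3.3) gives

$$K(\theta,\xi)\ge c\,t_{p-1}. \tag{3.5}$$

*From $\xi$ to $\xi'$.* Here $\omega(z^k)\ge T$ and $M_1\le(2+C_0)T$. For $k\ge2$ the only contributions to $M_k$ come from $F$, $P_p$ and, when $k=p$, $P_{p-1}$. Hence $M_k\le4T$, and

$$K(\xi,\xi')\ge c. \tag{3.6}$$

*From $\xi$ to $\phi$.* For $k\le s$ we have $\omega(z^k)\ge S_k(z^k)=t_k$, and $M_1\le(2+C_0)t_0$. For $2\le k\le s$, the line in direction $k$ through $z^k$ has $x_1=v$, so $\chi(x_1)$ and all the $P$-terms vanish on it. Also $x_p\in U_j$ if $k<p$, whereas $x_1=2u_j$ if $k=p$. In either case $F\le T$ and the other traps vanish. Of the $S$-terms only $S_{k-1}$ and $S_k$ remain, so

$$M_k(z^k)\le T+t_{k-1}+2t_kw_k\le4t_{k-1}.$$

In case (b) there is one further factor, for $k=p$. It is bounded below, because $\omega(\phi)\ge F(\phi)=1$ and $\omega\le3$ everywhere. Thus in both cases

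$$K(\xi,\phi)\ge c\prod_{k=1}^s\frac{t_k}{t_{k-1}}=\frac{c\,t_s}{T}. \tag{3.7}$$

The volume of $Q$ does not depend on $T$. Inequalities (3.5) and (3.6) therefore give $f_n\ge c\,t_{p-1}$ on $Q$ for all $n\ge1$. Combining this with (3.7),

$$f_n(\phi)\ge c\,\frac{t_{p-1}t_s}{T}=c\,T^{-\delta},\qquad n\ge2. \tag{3.8}$$

In case (b), since $\omega\le2T$ on $Q$, we also have

$$\int_Q\frac{f_n^2}{\omega\prod_ib(x_i)}\ge c\,\frac{t_{p-1}^2}{T}=c\,T^{-\delta},\qquad n\ge1. \tag{3.9}$$

Choose $T_1,T_2,\dots$ successively so small that the right-hand sides of (3.8) and (3.9) for the $j$th trap exceed $j$ whenever $n\le j$. In case (c), (3.8) shows that $f_n$ is unbounded for each $n\ge2$. In case (b) the point $\phi$ equals $\theta$ for every $j$, so $f_n(\theta)=\infty$ for $n\ge2$, and (3.9) gives $\int_R f_n^2/\pi=\infty$ for $n\ge1$. Lemma 4 completes the proof. $\square$

*Remark 2.* The golden ratio can be read from (3.8). For $p=2$, a trap of height $T$ is entered with probability of order $T^{1/r}$, so the chain over-weights it by a factor of order $T^{1/r-1}$. The two updates which lead out reach a peak of height $T^{1/r^2}$. The resulting density blows up as $T\to0$ precisely when $1/r+1/r^2<1$. With $r=1+1/\beta$, this is the condition $\beta<(1+\sqrt5)/2$.

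## 4. CONCLUSION

For compactly supported targets with communicating states, smoothness of the density is enough to give convergence of the Gibbs sampler in the supremum norm, although the kernel may be unbounded. Theorems 1 and 3 identify the smoothness required, including the critical cases. It grows linearly with the dimension: $\alpha_1=p-1$, whereas $\alpha_2$ and $\alpha_3$ are both asymptotic to $p/\log2$. For $\alpha_1\le\alpha<\alpha_3$, convergence always holds from almost every starting point, yet it can fail from the centre of a cube on which the target is positive.

These thresholds concern whole classes of targets, and a particular density may converge with less smoothness. Our bounds also depend on the starting point through $m_1(\theta)$, and we have not characterized when they can be made uniform. It would be interesting to find the corresponding thresholds for blocked samplers, and for targets with polynomial tails, where decay and smoothness must be traded against each other.
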